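\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Conj}{\mathrm{Conj}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{When are kernel models conjunction-wise additive?\\
A theory for arbitrary representations.}
\author{Claude}
\date{Autonomous unpublished manuscript}

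\begin{document}
\maketitle

\begin{abstract}
A learner that has grasped a rule should apply it to new combinations of items, whichever items these happen to be. \citet{ls} proved that kernel models with a compositionally structured representation can only add up values attached to conjunctions they were trained on, and conjectured that this limitation extends to other representations. Here we remove the assumption on the representation. For every kernel model, we bound the non-additive part of its mean response by a product of two factors. One vanishes if the representation is compositionally structured, which recovers the original theorem. The other vanishes if the response does not depend on which items fill the roles of the task. It follows that arbitrary and structured representations can solve the same tasks exactly, and we characterize these tasks by a linear program. We then prove limits that are uniform over representations, and determine the training sets on which ridge regression is always additive on average. Finally, we show that an unrestricted version of the conjecture is false: an arbitrarily small perturbation of a structured representation solves a transitive equivalence task to any desired accuracy, under every assignment of items to roles.
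\end{abstract}

\section{Introduction}
Someone who learns that Ann is on Bob's team and Bob is on Carol's will conclude that Ann is on Carol's team, and would do the same for any other three people. This indifference to who fills which role is a large part of what makes thought systematic \citep{fodor}. It is also a natural demand to make of a readout trained on top of a frozen representation.

\citet{ls} identified a basic obstacle for such readouts. Suppose that the similarity between two inputs depends only on the components they share. Then a kernel model responds to each input with a sum of values, one for each of its conjunctions that occurred in training. This ``conjunction-wise additivity'' rules out transitive generalization of an equivalence relation.

Their hypothesis is an exact symmetry, which learned and finite-width representations will rarely have. They therefore conjectured, informally, that structured representations are the best case and that the limitation carries over to other representations (their Section~4.3). As evidence, they proved additivity in expectation for one Gaussian ensemble, and observed approximate additivity in learned representations after averaging over random assignments of items to roles. To our knowledge, the conjecture has remained open.

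We address it by allowing the representation to be arbitrary and examining the model across all such assignments. We make the following contributions:
\begin{itemize}
\item In Section~\ref{sec:main}, we extend the additivity theorem to every representation and give its optimal dependence on the condition number. We deduce that structured representations are the best case for exact generalization, and replace the necessary condition of \citet{ls} by a necessary and sufficient one.
\item In Section~\ref{sec:uniform}, we give limits that do not depend on the geometry of the representation. They cover symmetric test sets, scattered test sets, and large vocabularies of items.
\item In Section~\ref{sec:escape}, we characterize the tasks that become approximately solvable once inputs carry one irrelevant component. They include a version of transitive equivalence, so no uniform limit holds for all tasks.
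\end{itemize}

\section{Related work}
\textbf{Kernel theories of compositional generalization.}
The closest result to ours is the main theorem of \citet{ls}, restated in \eqref{eq:ls} below. \citet{lippl24} solve transitive ordering for kernel models and \citet{cheng} extend this solution to orderings with exceptions. Both theories assume that the kernel is invariant under relabeling of items, as do the lower bounds of \citet{mohamadi} for modular addition. \citet{abbe23} describe random feature models on unseen parts of a Boolean cube. We make no assumption on the kernel.

\textbf{Necessary conditions on representations.}
\citet{uselis} show that decoding individual concepts stably across training sets forces a linear, orthogonal representation. We also start from consistent behavior, but consider arbitrary targets and constrain the function that is computed.

\textbf{Dimension bounds.}
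Lower bounds for all kernels follow from the fact that the span of the training features cannot approximate many nearly orthogonal targets \citep{kamath,abbe22,hsu}. In our setting the training inputs move together with the target. A given set of training inputs may then carry a single target, in which case these bounds are vacuous. We do borrow their counting argument for one step of Theorem~\ref{thm:large}.

\textbf{Symmetry of the training set.}
\citet{tomas} find empirically that symmetric train--test splits prevent feature-learning kernels from generalizing on group operations. Theorems~\ref{thm:mean} and~\ref{thm:escape} give exact criteria for fixed kernels in terms of the symmetries of the split.

\textbf{Mathematical tools.}
Our main construction combines inverse-covariance weighting \citep{aitken}, or parallel addition of matrices \citep{anderson}, with averaging over a group, as is done for information matrices in experimental design \citep{kiefer}. The constant in Proposition~\ref{prop:kappa} is Kantorovich's, and its upper bound uses the standard argument \citep{marshall}. Theorem~\ref{thm:large} draws on the principle that Ramsey's theorem yields approximately spreadable arrays, which have Hoeffding-type decompositions \citep{dodos}. Its removal of order dependence is a finite form of the stability of Hilbert space \citep{krivine}.

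\section{Model and task setup}
\subsection{Task space}
A task consists of a grid $Z=\prod_{c=1}^C Z_c$ with $2\le|Z_c|<\infty$, a training set $T\subset Z$, and a target $y\in\R^Z$. The test set is $U:=Z\setminus T$, and both sets are nonempty. We identify $\R^T$ with the functions on $Z$ that vanish outside $T$, and likewise for $U$. Restrictions are written $y_T,y_U$, and vector norms are Euclidean.

For $J\subseteq[C]:=\{1,\dots,C\}$, let $z_J:=(z_c)_{c\in J}$. Let $\Conj(z|T)$ be the collection of sets $J$ such that $z_J=t_J$ for some $t\in T$.
\begin{definition}
A function is \emph{conjunction-wise additive} (``additive'' for short) if it has the form $z\mapsto\sum_{J\in\Conj(z|T)}f_J(z_J)$. We denote the space of these functions by $\A$.
\end{definition}
Equivalently, $\A$ is spanned by the indicators $z\mapsto\one[z_J=t_J]$ for $t\in T$ and $J\subseteq[C]$. It contains $\R^T$ and the constants.

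\textbf{Transitive equivalence.}
In our running example, $C=2$ and $y(i,j)=\pm1$ according to whether $i$ and $j$ are equivalent. Suppose $U$ contains a block $\{i,i'\}\times\{j,j'\}$ with $i\sim j$, $i'\sim j'$ and $i\not\sim i'$. Every $f\in\A$ satisfies
\begin{equation}\label{eq:xor}
f(i,j)-f(i,j')-f(i',j)+f(i',j')=0,
\end{equation}
so no additive function has the correct sign on all four inputs.

\subsection{Task instances}
We regard the elements of $Z_c$ as roles, which are filled by items from a finite \emph{vocabulary} $X_c$ with $|X_c|\ge|Z_c|$. Let $X:=\prod_cX_c$. An \emph{instance} is a tuple $\pi$ of injections $\pi_c:Z_c\to X_c$, and it presents $z$ as the input $\pi z:=(\pi_c(z_c))_c$. Throughout, $\E$ is the uniform average over instances. This formalizes the random assignment of roles in the experiments of \citet{ls}. The smallest vocabulary is $X=Z$, for which the instances form the group $G:=\prod_c\mathrm{Sym}(Z_c)$.

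\subsection{Models}
A \emph{representation} is any map $\phi$ from $X$ to a Euclidean space. It is the same in all instances. In instance $\pi$ it induces the kernel $K_\pi(z,z'):=\langle\phi(\pi z),\phi(\pi z')\rangle$, a positive semidefinite and possibly singular matrix.

A \emph{kernel model} is any choice of dual coefficients $a_\pi\in\R^T$ for each instance. Its readout is $w_\pi=\sum_{t\in T}a_\pi(t)\phi(\pi t)$ and its response is $f_\pi=K_\pi a_\pi\in\R^Z$. This includes gradient descent from zero on any loss. It also includes \emph{ridge regression}, $a_\pi=(K_\pi[T,T]+\lambda I)^{+}y_T$ with $\lambda\ge0$, where brackets denote a submatrix and $+$ the pseudoinverse. We call the case $\lambda=0$ \emph{minimum-norm regression}. We summarize a model by its mean response, its variability and its error:
\[
\bar f:=\E f_\pi,\qquad \sigma^2:=\E\|f_\pi-\bar f\|^2,\qquad \Err:=\E\|f_\pi-y\|^2 .
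\]

\begin{definition}
A matrix indexed by a grid is \emph{structured} if its $(z,z')$ entry depends only on the overlap $O(z,z'):=\{c:z_c=z_c'\}$. A representation is structured if its Gram matrix on $X$ is.
\end{definition}
This is the more general of the two notions of compositional structure in \citet{ls}. Their main theorem states that
\begin{equation}\label{eq:ls}
K\text{ structured and }a\in\R^T\quad\Longrightarrow\quad Ka\in\A .
\end{equation}

\section{Kernel models that respond consistently are conjunction-wise additive}
\label{sec:main}
An unstructured representation can solve any task in a single instance, since one of its features may equal the target. Our main result shows that non-additive behavior of this kind must vary from one instance to another.

\subsection{The additivity theorem extends to every representation}
\begin{theorem}\label{thm:main}
For every grid $Z$ and every representation $\phi$, there are a structured kernel $K^\circ$ on $Z$ and a finite number $\chi\ge0$, with $\chi=0$ if and only if $\phi$ is structured, such that the following holds. For every training set and every kernel model, the function $f^\circ:=K^\circ\,\E a_\pi$ is conjunction-wise additive and satisfies
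\begin{equation}\label{eq:main1}
\|\bar f-f^\circ\|\le\chi\,\sigma .
\end{equation}
Moreover, for every target $y$,
\begin{equation}\label{eq:main2}
\dist(y,\A)^2\le\|f^\circ-y\|^2\le(1+\chi^2)\,\Err .
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:main}. The case $\chi=0$ is the theorem of \citet{ls}. The case $\sigma=0$ reaches the same conclusion with no hypothesis on the representation: \emph{a response that is the same in all instances is conjunction-wise additive.}

The difficulty is that $a_\pi$ depends on $K_\pi$. Although $\E K_\pi$ is structured, this says little about $\E[K_\pi a_\pi]$. For invertible kernels, we instead use the fact that $K_\pi^{-1}f_\pi$ vanishes on the test set, a condition that is linear in $K_\pi^{-1}$. This leads to the harmonic mean:
\begin{equation}\label{eq:harm}
K^\circ=(\E K_\pi^{-1})^{-1},\qquad f^\circ=K^\circ\,\E[K_\pi^{-1}f_\pi],\qquad 1+\chi^2=\|K^\circ\,\E[K_\pi^{-2}]\,K^\circ\|_\op .
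\end{equation}
Thus the precision-weighted average of the responses is always exactly additive. For singular kernels, we obtain the weights from a variational problem.

\subsection{The condition number limits the advantage over structured representations}
\begin{proposition}\label{prop:kappa}
Suppose that all $K_\pi$ have their eigenvalues in $[\mu,\kappa\mu]$ for some $\mu>0$. Let $c_\kappa:=(\kappa+1)^2/(4\kappa)$.
\begin{enumerate}
\item[(a)] We have $1+\chi^2\le c_\kappa$. Hence $\dist(y,\A)^2\le c_\kappa\Err$ for every task and kernel model.
\item[(b)] If $f_\pi$ and $f^*$ are the responses of minimum-norm regression with $K_\pi$ and $K^\circ$ respectively, then $\|f^*-y\|^2\le c_\kappa\Err$.
\item[(c)] For every integer $\kappa\ge2$, the second inequality in (a) fails in general if $c_\kappa$ is replaced by a smaller constant.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:kappa}. The constant does not depend on the number of components, roles or items. By (b), a single structured kernel competes with $\phi$ on all tasks at once, under the same learning rule.

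\subsection{Arbitrary and structured representations exactly solve the same tasks}
Let $y=\sum_{J\subseteq[C]}P_Jy$ be the ANOVA decomposition of $y$ into its mean, main effects and interactions (Appendix~\ref{app:prelim}).
\begin{corollary}\label{cor:exact}
For any task, the following are equivalent.
\begin{enumerate}
\item[(a)] Some kernel model, on some representation, responds with $y$ in every instance.
\item[(b)] Minimum-norm regression with some structured kernel on $Z$ responds with $y$.
\item[(c)] There is $a\in\R^T$ such that $P_Ja$ is a positive multiple of $P_Jy$ whenever $P_Jy\ne0$.
\end{enumerate}
\end{corollary}
The proof is in Appendix~\ref{app:exact}. After rescaling $a$, condition (c) is the linear program $P_Ja=q_JP_Jy$, $q_J\ge1$, with $J$ ranging over the nonzero terms of $y$.

This condition implies $y\in\A$ and is strictly stronger. Consider the multiplication table $y(i,j)=ij$ on $[n]^2$, with only $(n,n)$ held out. With one test input, every function is additive. However, all four terms $P_Jy$ are positive at $(n,n)$, so no positive combination of them vanishes there. No representation solves this task exactly in every instance.

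\section{Several limits hold uniformly over representations}
\label{sec:uniform}
The factor $\chi$ can be large. We now give three results in which it does not appear.

\subsection{The symmetries of the training set decide whether the mean response is additive}
The experiments of \citet{ls} suggest that the unweighted mean $\bar f$ might be additive for every representation. For ridge regression, we determine exactly when this is so. Let $\Gamma:=\{g\in G:gT=T\}$, and let $\Gamma_t$ be the subgroup of $\Gamma$ that fixes $t$.
\begin{theorem}\label{thm:mean}
Fix a training set and $\lambda\ge0$. The following are equivalent.
\begin{enumerate}
\item[(a)] Ridge regression satisfies $\bar f\in\A$ for every vocabulary, representation and target.
\item[(b)] For all $t\in T$ and $z\in U$, the indicator of the orbit $\Gamma_tz$ lies in $\A$.
\end{enumerate}
Both hold whenever the test set is a box, $U=\prod_cU_c$.
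\end{theorem}
The proof is in Appendix~\ref{app:mean}. The test sets that \citet{ls} use for symbolic addition and context dependence are boxes, so on these tasks ridge regression is exactly additive on average. For transitive equivalence with two classes, consider a box whose sides each contain equally many roles from both classes. Then $y_U$ is orthogonal to $\A$, so no representation achieves a lower mean squared test error than the constant response zero.

In contrast, if $\Gamma$ is trivial, (b) says that $\A=\R^Z$. On training sets without symmetry, additivity on average therefore fails whenever additivity is a constraint at all.

\subsection{Scattered test sets impose an error floor on all kernel models}
Asymmetric training sets can still limit the accuracy of a model. Define
\[
\rho:=\min\{\|P_{[C]}a\|:a\in\R^T,\ \|a\|=1\},
\]
which depends only on the training set.
\begin{theorem}\label{thm:floor}
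Suppose that every conjunction of fewer than $C$ components occurs in $T$. Then for every target $y\ne0$, every representation and every kernel model,
\[
\sqrt{\Err}\ \ge\ \frac{\rho^2\,\dist(y,\A)^2}{12\,|Z|\,\|y\|}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:floor}. It needs no bound on the features, the readout or the condition number.

For $C=2$, the hypothesis says that every role occurs in training. Further, $\rho>0$ if the bipartite graph on $Z_1\sqcup Z_2$ with edge set $U$ is connected. Indeed, $P_{[2]}a=0$ means $a(i,j)=f_1(i)+f_2(j)$, and if this vanishes on the edges of a connected graph, it vanishes everywhere. On such a split, each non-additive target has a positive error floor that is common to all representations.

\subsection{Large vocabularies always contain nearly additive instances}
Our next result concerns individual instances and applies to all training sets.
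\begin{theorem}\label{thm:large}
For every grid $Z$ and $\varepsilon>0$, there are $N$ and $\beta>0$ with the following property. If $|X_c|\ge N$ for all $c$ and $\|\phi(x)\|\le1$ for all $x$, then at least a fraction $\beta$ of instances $\pi$ satisfy
\[
\min_{h\in\A}\ \max_{z\in Z}|f_\pi(z)-h(z)|\le\varepsilon\|w_\pi\|
\]
simultaneously for all training sets and all dual coefficients.
\end{theorem}
The proof is in Appendix~\ref{app:large}. This extends the limitation to classification. Suppose that $y$ takes values $\pm1$, and that $y(z)f_\pi(z)>\varepsilon\|w_\pi\|$ on all of $U$ in more than a fraction $1-\beta$ of instances. Then the test labels are the signs of an additive function. By \eqref{eq:xor}, this excludes our running example.

\section{Unstructured representations can approximately solve non-additive tasks}
\label{sec:escape}
One might now expect every non-additive task to have an error floor. We show that this is false. Define the \emph{$L$-fold replication} of a task by adding an irrelevant component with $L\ge2$ values, such as an exemplar index. Its grid is $Z\times[L]$, its training set is $T\times[L]$, and its target is $(z,k)\mapsto y(z)$. Fixing $k$ in an additive function gives an additive function of $z$, so a non-additive task stays non-additive.

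Call a matrix $M\in\R^{U\times T}$ \emph{$\Gamma$-invariant} if $M(gz,gt)=M(z,t)$ for all $g\in\Gamma$.
\begin{theorem}\label{thm:escape}
For a task in which every role occurs in training, the following are equivalent.
\begin{enumerate}
\item[(a)] For some $L$, the error $\Err$ of minimum-norm regression on the $L$-fold replication has infimum zero over all representations.
\item[(b)] $y_U=My_T$ for some $\Gamma$-invariant matrix $M$.
\end{enumerate}
If (b) holds, then for every vocabulary $X$ there are $L$ and representations $\phi_\delta$ of $X\times[L]$, $\delta>0$, with two properties. In every instance, minimum-norm regression has a readout of norm at most one and errs by at most $\delta$ on every input. As $\delta\to0$, $\phi_\delta$ converges to a structured representation.
\end{theorem}
The proof is in Appendix~\ref{app:escape}. The representation has one feature for each instance. That feature equals the instance's target, except for a small dependence on the irrelevant component outside the instance's training set. Fitting the labels exactly then eliminates all features that were built for a different training set.

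\textbf{A solvable transitive equivalence task.}
Take the classes $\{1,2,3\}$ and $\{4,5,6\}$ and the test set
\[
U=\big(\{1,4\}\times\{3,6\}\big)\cup\big(\{3,6\}\times\{1,4\}\big)\cup\{(1,1),(3,3)\}.
\]
Rows and columns $1$ and $3$ contain three test inputs each, and rows and columns $4$ and $6$ contain two. A test pair is therefore equivalent exactly when its row and its column contain equally many test inputs, so $y_U$ is invariant under $\Gamma$. Since $\sum_{t\in T}y(t)=-2$, the matrix $M(z,t)=-y(z)/2$ satisfies (b).

For $\delta<1$, one fixed representation thus classifies every test input of the replicated task correctly, in every instance. By \eqref{eq:xor}, no structured representation does so in any instance. Theorem~\ref{thm:main} shows that the error can never be exactly zero and that $\chi\to\infty$ as $\delta\to0$. In particular, the factor $1+\chi^2$ in \eqref{eq:main2} cannot be replaced by one that depends only on the task.

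\section{Discussion}
Conjunction-wise additivity was derived from a symmetry of the representation. We have shown that it already follows from the corresponding symmetry of behavior. This confirms the conjecture of \citet{ls} for exact generalization and, up to an optimal constant, for well-conditioned kernels. For mean responses and for approximate generalization, the answer depends on the training set. A benchmark meant to exclude all fixed representations should therefore use a split covered by Theorem~\ref{thm:floor}, or a box if the readout is trained by ridge regression. A non-additive target alone is not enough.

Our analysis has several limitations. We do not claim that the bound in Theorem~\ref{thm:floor} is tight. The constants in Theorem~\ref{thm:large} come from Ramsey's theorem and are far from practical. The example in Proposition~\ref{prop:kappa}(c) chooses its dual coefficients with knowledge of the target, so particular learning rules may admit better constants. The representation in Theorem~\ref{thm:escape} is built for one task and split, and we do not suggest that learned representations behave like it. Finally, our instances assign items to each component independently. Relational tasks in which both positions must use the same assignment would need a version of the theory for a smaller group.

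\appendix
\section{Mathematical analysis}
\subsection{Preliminaries}\label{app:prelim}
For $g\in G$ and a matrix $M$, let $M^g(z,z'):=M(gz,gz')$. This is conjugation by a permutation matrix. We have $K_{\pi g}=K_\pi^g$, and $\pi\mapsto\pi g$ permutes the instances. Two ordered pairs have the same overlap exactly when some $g$ maps one to the other. Hence $M$ is structured if and only if $M^g=M$ for all $g\in G$.

The structured matrices form a space of dimension $2^C$. By inclusion--exclusion, the matrices $\one[z_J=z'_J]$ are a basis of it. Their columns at $t\in T$ lie in $\A$, so \eqref{eq:ls} holds for every structured matrix, positive semidefinite or not.

For a second basis, let $\Pi_c$ be the operator that averages a function over its $c$-th argument, and set
\[
P_J:=\prod_{c\in J}(I-\Pi_c)\prod_{c\notin J}\Pi_c .
\]
These are structured, mutually orthogonal projections that sum to $I$, and $\rank P_J=\prod_{c\in J}(|Z_c|-1)>0$. The structured kernels are therefore exactly the sums $\sum_J\lambda_JP_J$ with all $\lambda_J\ge0$. The range of $P_J$ consists of functions of $z_J$. For a standard basis vector $e_z$, the vector $P_Je_z$ depends only on $z_J$.

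Finally, for any matrices $A_\pi$ and vectors $u_\pi$,
\begin{equation}\label{eq:cs}
\|\E[A_\pi u_\pi]\|^2\le\|\E[A_\pi A_\pi^\top]\|_\op\ \E\|u_\pi\|^2 .
\end{equation}
Indeed, for a unit vector $v$, Cauchy--Schwarz gives $(\E\langle A_\pi^\top v,u_\pi\rangle)^2\le\E\|A_\pi^\top v\|^2\,\E\|u_\pi\|^2$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Consider families $W=(W_\pi)$ of $Z\times Z$ matrices with $\E W_\pi=I$. On this finite-dimensional affine space, the nonnegative quadratic function
\[
F(W):=\E\tr(W_\pi K_\pi W_\pi^\top)
\]
attains its minimum, and the minimizers form an affine space. Let $W$ be the unique minimizer with the least value of $\E\|W_\pi\|_F^2$. Define
\[
K^\circ:=\E[W_\pi K_\pi],\qquad \chi^2:=\|\E[(W_\pi-I)(W_\pi-I)^\top]\|_\op .
\]
Since $\E W_\pi=I$, we have $\|\E[W_\pi W_\pi^\top]\|_\op=1+\chi^2$.

\emph{The product $W_\pi K_\pi$ is constant.} The family $D_\pi:=W_\pi K_\pi-K^\circ$ has mean zero, so the derivative of $F$ at $W$ in direction $D$ vanishes. This gives $\E\tr(W_\pi K_\pi D_\pi^\top)=0$. We also have $\E\tr(K^\circ D_\pi^\top)=0$. Subtracting yields $\E\|D_\pi\|_F^2=0$, that is,
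\begin{equation}\label{eq:WK}
W_\pi K_\pi=K^\circ\quad\text{for all }\pi .
\end{equation}

\emph{$K^\circ$ is a structured kernel.} By \eqref{eq:WK}, $K^\circ=K^\circ\,\E W_\pi^\top=\E[W_\pi K_\pi W_\pi^\top]$, which is symmetric and positive semidefinite. Fix $g\in G$ and define $W'$ by $W'_{\pi g}:=W_\pi^g$. This family has mean $I$, the same value of $F$, and the same mean squared norm as $W$. By uniqueness, $W'=W$. Hence $K^\circ=W_{\pi g}K_{\pi g}=(W_\pi K_\pi)^g=(K^\circ)^g$.

\emph{The inequalities.} By \eqref{eq:ls}, $f^\circ=K^\circ\E a_\pi\in\A$. By \eqref{eq:WK}, $f^\circ=\E[W_\pi K_\pi a_\pi]=\E[W_\pi f_\pi]$. Therefore
\[
f^\circ-\bar f=\E[(W_\pi-I)(f_\pi-\bar f)],\qquad f^\circ-y=\E[W_\pi(f_\pi-y)] .
\]
Applying \eqref{eq:cs} gives \eqref{eq:main1} and \eqref{eq:main2}.

\emph{The case $\chi=0$.} If $\phi$ is structured, all $K_\pi$ are equal. By convexity, the constant family $I$ then minimizes both $F$ and the mean squared norm, so $\chi=0$. Conversely, $\chi=0$ gives $W_\pi=I$ and hence $K_\pi=K^\circ$ for all $\pi$. Any two inputs in $X$ occur together in some instance, because $|Z_c|\ge2$. Thus $\phi$ is structured.

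Finally, if all $K_\pi$ are invertible, \eqref{eq:WK} gives $W_\pi=K^\circ K_\pi^{-1}$, and $\E W_\pi=I$ yields \eqref{eq:harm}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kappa}}\label{app:kappa}
\begin{proof}
Let $Q_\pi$ be any symmetric matrices with eigenvalues in $[\nu,\kappa\nu]$, where $\nu>0$, and let $H:=(\E Q_\pi)^{-1}$. From $(Q_\pi-\nu I)(\kappa\nu I-Q_\pi)\succeq0$ we obtain
\begin{equation}\label{eq:kant}
H\,\E[Q_\pi^2]\,H\preceq(\kappa+1)\nu H-\kappa(\nu H)^2\preceq c_\kappa I,
\end{equation}
since $(\kappa+1)h-\kappa h^2\le c_\kappa$ for all real $h$.

(a) Apply \eqref{eq:kant} to $Q_\pi=K_\pi^{-1}$ and use \eqref{eq:harm} and \eqref{eq:main2}.

(b) Keep $Q_\pi=K_\pi^{-1}$. The residuals $r_\pi:=f_\pi-y$ and $r^*:=f^*-y$ lie in $\R^U$. The vectors $Q_\pi f_\pi$ and $(\E Q_\pi)f^*$ are dual coefficients, so they vanish on $U$. Hence
\[
\E\big[Q_\pi[U,U]\big]\,r^*=-(\E Q_\pi\,y)_U=\E\big[Q_\pi[U,U]\,r_\pi\big].
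\]
The eigenvalues of $Q_\pi[U,U]$ lie in the same interval as those of $Q_\pi$. Solving for $r^*$ and applying \eqref{eq:cs} and \eqref{eq:kant} to these submatrices proves the claim.

(c) Let $n$ be a multiple of $\kappa+1$. Take $X=Z=[n]^2$, $U=\{1,2\}^2$ and $y=\frac12(e_{11}-e_{12}-e_{21}+e_{22})$. This unit vector is orthogonal to $\A$, so $\dist(y,\A)=1$. Partition $X$ into groups of size $\kappa+1$, and let $R$ be the projection that averages within groups. Use the kernel $R+\kappa(I-R)$, whose eigenvalues are $1$ and $\kappa$. Set $p:=1/(\kappa+1)$.

Call an instance $g\in G$ good if it sends the four test inputs to different groups. Given the image of one test input, the image of another is uniform over at least $n-1$ points. So $g$ is good with probability at least $1-6\kappa/(n-1)$. For good $g$, the function $R^gy$ agrees with $py$ on $U$. Hence $b:=py-R^gy$ lies in $\R^T$, and
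\[
K_gb=(p-1)R^gy+\kappa p(I-R^g)y=(1-p)(I-2R^g)y .
\]
The unit vector $(I-2R^g)y$ has inner product $\theta:=1-2p$ with $y$. The choice $a_g:=\theta b/(1-p)$ therefore gives $\|f_g-y\|^2=1-\theta^2=1/c_\kappa$. In the other instances take $a_g=0$. Then $\Err\to1/c_\kappa$ as $n\to\infty$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exact}}\label{app:exact}
\begin{proof}
If (a) holds, \eqref{eq:main2} gives $y=K^\circ a$ with $a=\E a_\pi\in\R^T$. Write $K^\circ=\sum_J\lambda_JP_J$ with $\lambda_J\ge0$. Then $P_Jy=\lambda_JP_Ja$, and $\lambda_J>0$ whenever $P_Jy\ne0$. This is (c).

If (c) holds with $P_Ja=q_JP_Jy$, let $K:=\sum_{J:P_Jy\ne0}q_J^{-1}P_J$. Then $Ka=y$. The corresponding readout fits the training labels and lies in the span of the training features, so it is the minimum-norm solution. This is (b).

If (b) holds, take $X=Z$ and $\phi(z)=K^{1/2}e_z$. Every instance has kernel $K$, which gives (a).
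\end{proof}

\subsection{Proof of Theorem~\ref{thm:mean}}\label{app:mean}
\begin{proof}
We have $\bar f_U=My_T$, where
\begin{equation}\label{eq:M}
M:=\E M_\pi,\qquad M_\pi:=K_\pi[U,T]\,(K_\pi[T,T]+\lambda I)^+ .
\end{equation}
For $g\in\Gamma$, $M_{\pi g}(z,t)=M_\pi(gz,gt)$, so $M$ is $\Gamma$-invariant. Since $\R^T\subseteq\A$, statement (a) says that all columns of $M$, extended by zero on $T$, lie in $\A$ for every representation.

\emph{(b) implies (a).} By invariance, column $t$ of $M$ is constant on each orbit of $\Gamma_t$. It is thus a linear combination of orbit indicators.

\emph{(a) implies (b).} If $|U|=1$, then $\A=\R^Z$ and (b) holds. Otherwise fix $t_0\in T$ and $u_1\in U$, and enumerate $U=\{u_1,\dots,u_m\}$. Take $X=Z$. Let $B$ be any symmetric matrix with zero diagonal and entries of absolute value less than $1/|Z|$. Then $\|B\|_\op<1$, and
\[
K:=2(\lambda+1)(I-B)^{-1}-\lambda I
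\]
is positive definite, so it is the Gram matrix of a representation. The $[U,T]$ block of the identity $(I-B^g)(K^g+\lambda I)=2(\lambda+1)I$ gives $M_g=(I-B^g[U,U])^{-1}B^g[U,T]$. Expanding the inverse,
\[
M(z,t)=\frac1{|G|}\sum_{g\in G}\ \sum_{k\ge0}\ \sum_{\substack{z_0,\dots,z_k\in U\\ z_0=z}}B(gz_0,gz_1)\cdots B(gz_{k-1},gz_k)\,B(gz_k,gt).
\]
This is an absolutely convergent power series in the free entries of $B$. By (a), the columns of $M$ lie in the subspace $\A$ for all $B$ near zero, so the columns of each coefficient matrix do too. In the same way, each coefficient matrix is $\Gamma$-invariant. Let $S$ be the coefficient matrix of the monomial
\[
B(u_1,u_2)^3\,\Big(\prod_{i=2}^{m-1}B(u_i,u_{i+1})\Big)\,B(u_m,t_0).
\]
View this monomial as a multigraph. The vertex $t_0$ has degree one, $u_1$ has degree three, and all other degrees are even. The number $|G|\,S(z,t)$ counts pairs of an element $g$ and a walk $z_0,\dots,z_k,t$ as above whose image under $g$ uses exactly these edges. The identity and the walk $u_1,u_2,u_1,u_2,u_3,\dots,u_m,t_0$ show that $S(u_1,t_0)>0$.

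Now suppose that $S(z,t_0)>0$, and take such a pair. The walk visits $t_0$ only at its end, so $gt_0$ has degree one and equals $t_0$. The start of the walk maps to the other vertex of odd degree, so $gz=u_1$. Each $u_i$ is the image of a vertex in $U$, so $gU=U$. Thus $g\in\Gamma_{t_0}$ and $z\in\Gamma_{t_0}u_1$. Together with invariance, this shows that column $t_0$ of $S$ is a positive multiple of the indicator of $\Gamma_{t_0}u_1$. That indicator therefore lies in $\A$.

\emph{Boxes.} Let $U=\prod_cU_c$ and $t\in T$, and let $z,z'\in U$ have the same overlap with $t$. Wherever $z_c\ne z_c'$, both values lie in $U_c$ and differ from $t_c$. Swapping them in each such component defines an element of $\Gamma_t$ that maps $z$ to $z'$. As $\Gamma_t$ preserves overlaps with $t$, its orbits in $U$ are the nonempty sets $\{z\in U:O(z,t)=J\}$. The function $z\mapsto\one[O(z,t)=J]$ is column $t$ of a structured matrix, so it lies in $\A$. It remains in $\A$ when set to zero on $T$. Hence (b) holds.
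\end{proof}

\subsection{Proof of Theorem~\ref{thm:floor}}\label{app:floor}
\begin{proof}
The instances split into classes $\{\pi g:g\in G\}$. Restricting to the class with the least mean squared error, we may assume that $X=Z$. Let $d:=\dist(y,\A)$, $\varepsilon:=\sqrt{\Err}$ and $P:=P_{[C]}$. Since $\rho\le1$ and $d\le\|y\|$, the claim is trivial if $d=0$ or $\varepsilon\ge\|y\|$. So assume $d>0$ and $\varepsilon<\|y\|$. Then $\varepsilon>0$ by Theorem~\ref{thm:main}, and $\alpha:=(\E\|a_\pi\|^2)^{1/2}>0$.

We regularize the kernel at the scale of the error. Set
\[
s:=\varepsilon/\alpha,\qquad Q_\pi:=(K_\pi+sI)^{-1},\qquad h_\pi:=f_\pi+sa_\pi .
\]
Then $a_\pi=Q_\pi h_\pi$ and $Q_\pi\preceq I/s$. By the triangle inequality, $(\E\|h_\pi-y\|^2)^{1/2}\le2\varepsilon$ and $(\E\|h_\pi\|^2)^{1/2}\le3\|y\|$. The matrix $\E Q_\pi$ is structured and positive definite, so it acts on the range of $P$ as a scalar $q>0$. We bound $q$ from both sides.

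\emph{Lower bound.} Because $X=Z$, the matrices $Q_\pi$ are conjugate under $G$, which fixes $P$. Thus $\tr(PQ_\pi)$ does not depend on $\pi$, and it equals $q\rank P\le q|Z|$. It follows that
\[
\rho^2\|a_\pi\|^2\le\|Pa_\pi\|^2\le\|PQ_\pi^{1/2}\|_F^2\,\|Q_\pi^{1/2}h_\pi\|^2\le q|Z|\,\langle a_\pi,h_\pi\rangle .
\]
Averaging and applying Cauchy--Schwarz gives $\rho^2\alpha\le3q|Z|\,\|y\|$.

\emph{Upper bound.} Let $v\perp\A$ be a unit vector with $\langle v,y\rangle=d$. By hypothesis, $\A$ contains the range of $P_J$ for each $J\ne[C]$, so $Pv=v$. Since $a_\pi\in\R^T\subseteq\A$,
\[
0=\E\langle v,a_\pi\rangle=qd+\E\langle Q_\pi v,h_\pi-y\rangle .
\]
Further, $\E\|Q_\pi v\|^2\le\E\langle v,Q_\pi v\rangle/s=q/s$. By Cauchy--Schwarz, $q^2d^2\le4\varepsilon^2q/s$, that is, $qd^2\le4\varepsilon\alpha$.

Combining the two bounds gives $\rho^2d^2\le4\varepsilon\rho^2\alpha/q\le12\,\varepsilon|Z|\,\|y\|$.
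\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}}\label{app:large}
We use two classical results.
\begin{itemize}
\item \emph{The product Ramsey theorem} \citep[Section~5.1]{grs}. For all $C,r,\ell$ there is $N$ such that, if all $|X_c|\ge N$, every $r$-coloring of $\prod_c\binom{X_c}{2}$ is constant on $\prod_c\binom{Y_c}{2}$ for some subsets $Y_c\subseteq X_c$ of size $\ell$.
\item \emph{Hilbert's inequality} \citep{mv}, with a weakened constant. The $\ell\times\ell$ matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has operator norm at most $4$.
\end{itemize}

\begin{lemma}\label{lem:ramsey}
For all $C,m$ and $\eta>0$, there is $N$ such that the following holds. If all $|X_c|\ge N$ and $\|\phi(x)\|\le1$ for all $x$, there are subsets $Y_c\subseteq X_c$ of size $m$ such that any two pairs in $\prod_cY_c$ with the same overlap have inner products that differ by at most $\eta$.
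\end{lemma}
\begin{proof}
Let $\xi>0$ and $\ell\ge\max(m,3)$, and order each $X_c$. A choice of two items from each $X_c$ determines $2^C$ inputs, which we index by $\{0,1\}^C$ using the orders. Color this choice by the Gram matrix of these inputs, rounded to multiples of $\xi$. The number of colors depends only on $C$ and $\xi$. For large $N$ we obtain monochromatic subsets of size $\ell+1$. Delete the largest item from each and identify the remainder with $[\ell]$.

Given $x,x'\in[\ell]^C$, choose the two items $x_c,x_c'$ where these differ, and $x_c$ together with the deleted item where they agree. The indices of $x$ and $x'$ among the resulting inputs depend only on the sign pattern $s=(\mathrm{sign}(x_c'-x_c))_c$. So there are numbers $k(s)$ with $|\langle\phi(x),\phi(x')\rangle-k(s)|\le\xi$.

Suppose that $s$ and $s'$ agree except that $s_c=1$ and $s_c'=-1$. Fix the other coordinates of $x$ and $x'$ in accordance with $s$. Let $u_i$ be $\phi(x)$ with $x_c=i$, and let $v_j$ be $\phi(x')$ with $x_c'=j$. Hilbert's inequality in each feature coordinate, followed by Cauchy--Schwarz, gives
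\[
\Big|\sum_{i\ne j}\frac{\langle u_i,v_j\rangle}{j-i}\Big|\le4\ell .
\]
This sum is within $2\xi\Sigma$ of $(k(s)-k(s'))\Sigma$, where $\Sigma:=\sum_{i<j}1/(j-i)\ge\ell(\ln\ell-1)$. Hence $|k(s)-k(s')|\le2\xi+4/(\ln\ell-1)$.

Pairs with the same overlap have patterns that differ by at most $C$ such sign changes. Their inner products thus differ by at most $2\xi+C(2\xi+4/(\ln\ell-1))$. This is at most $\eta$ for small $\xi$ and large $\ell$. Keep any $m$ of the $\ell$ items in each component.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Let $n:=\max_c|Z_c|$ and fix an integer $m\ge\max(2n,\ 4\cdot32^C|Z|^2/\varepsilon^2)$.

\emph{Step 1: decomposing the features.} Take $Y=\prod_cY_c$ from Lemma~\ref{lem:ramsey}. Let $K$ be the Gram matrix on $Y$, and let $\tilde K$ be its average over $\prod_c\mathrm{Sym}(Y_c)$. Then $\tilde K$ is a structured kernel, entrywise within $\eta$ of $K$. The square root is uniformly continuous on the compact set of positive semidefinite $m^C\times m^C$ matrices with entries in $[-1,1]$. We can therefore fix $\eta$, depending only on $m,C,\varepsilon$, so that $\|K^{1/2}-\tilde K^{1/2}\|_\op\le\varepsilon/2$. This fixes $N$.

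Responses and readout norms depend only on inner products, so we may assume that $\phi(x)=K^{1/2}e_x$ on $Y$. Write $\tilde K=\sum_J\lambda_JP_J$, using the projections for the grid $Y$, and set $\phi_J(x_J):=\sqrt{\lambda_J}\,P_Je_x$. Then
\begin{equation}\label{eq:dec}
\Big\|\phi(x)-\sum_J\phi_J(x_J)\Big\|\le\varepsilon/2\qquad\text{for all }x\in Y.
\end{equation}
Moreover, $\lambda_J(m-1)^{|J|}\le\tr\tilde K\le|Y|$. So for any orthogonal projection $R$,
\begin{equation}\label{eq:dim}
\frac1{|Y|}\sum_{x\in Y}\|R\,\phi_J(x_J)\|^2=\frac{\lambda_J\tr(RP_J)}{|Y|}\le\frac{\rank R}{(m-1)^{|J|}} .
\end{equation}

\emph{Step 2: choosing an instance.} For $z\in Z$ and $J\ne\emptyset$, let $R_{\pi,z,J}$ be the orthogonal projection onto the span of $\{\phi(\pi z'):z'\in Z,\ z'_J\ne z_J\}$. Draw $\pi$ uniformly among the instances with values in $Y$. Condition on all its values except $\pi_c(z_c)$ for $c\in J$.

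If $z'_J\ne z_J$, at most $|J|-1$ coordinates of $\pi z'$ remain undetermined. The range of $R_{\pi,z,J}$ thus lies in a subspace of dimension at most $|Z|m^{|J|-1}$ that is fixed by the conditioning. Since $m\ge2n$, the tuple $(\pi z)_J$ is conditionally uniform on a subset of $\prod_{c\in J}Y_c$ of density at least $2^{-|J|}$. By \eqref{eq:dim}, the expectation of $\|R_{\pi,z,J}\,\phi_J((\pi z)_J)\|^2$ is at most
\[
2^{|J|}\,\frac{|Z|m^{|J|-1}}{(m-1)^{|J|}}\le\frac{4^C|Z|}{m}.
\]
The sum of these expectations over $z$ and $J$ is at most $8^C|Z|^2/m\le(2^{-C-1}\varepsilon)^2$. Hence some instance satisfies
\begin{equation}\label{eq:small}
\|R_{\pi,z,J}\,\phi_J((\pi z)_J)\|\le2^{-C-1}\varepsilon\qquad\text{for all }z\text{ and all }J\ne\emptyset .
\end{equation}

\emph{Step 3: additivity.} Fix this instance, any training set $T$, and any readout $w$ in the span of the training features. The function
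\[
h(z):=\sum_{J\in\Conj(z|T)}\langle w,\phi_J((\pi z)_J)\rangle
\]
lies in $\A$. If $J\notin\Conj(z|T)$, then $J\ne\emptyset$ and $t_J\ne z_J$ for all $t\in T$, so $w=R_{\pi,z,J}w$. By \eqref{eq:small}, each of the at most $2^C$ omitted terms has absolute value at most $2^{-C-1}\varepsilon\|w\|$. With \eqref{eq:dec}, this gives $|\langle w,\phi(\pi z)\rangle-h(z)|\le\varepsilon\|w\|$.

\emph{Step 4: counting instances.} A uniform instance can be drawn by first choosing $N$ items uniformly from each $X_c$, and then choosing a uniform instance within them. Each such sub-vocabulary has at most $N^{nC}$ instances. By Steps 1--3, at least one of them has the required property. So we may take $\beta=N^{-nC}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:escape}}\label{app:escape}
\begin{proof}
\emph{(a) implies (b).} For any representation, let $\tilde M$ be the matrix \eqref{eq:M} of the replicated task. It is invariant under $\Gamma$ acting on the original components. Hence
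\[
M(z,t):=\frac1L\sum_{k,k'\in[L]}\tilde M\big((z,k),(t,k')\big)
\]
is $\Gamma$-invariant. The vector $My_T$ is the test response averaged over instances and over $k$, so $\|My_T-y_U\|^2\le\Err$ by Jensen's inequality. The vectors $My_T$ with $\Gamma$-invariant $M$ form a linear subspace of $\R^U$, which is closed. By (a), it contains $y_U$.

\emph{(b) implies the construction, and hence (a).} Let $\Omega$ be the set of instances of the original task in $X$. Set $L:=|\Omega|+1$ and identify $[L]$ with $\Omega\cup\{*\}$. For $\omega\in\Omega$, define $y^\omega\in\R^X$ by $y^\omega(\omega z):=y(z)$, with $y^\omega=0$ outside $\omega Z$. Define $\phi_\delta:X\times[L]\to\R^\Omega$ by
\[
\phi_\delta(x,k)_\omega:=y^\omega(x)+\delta\,\one[x\notin\omega T]\,\one[k=\omega].
\]
At $\delta=0$, the kernel is $\sum_\omega y^\omega(x)y^\omega(x')$. It does not depend on the added component and is invariant under relabeling of items, so it is structured.

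Let $\delta>0$. An instance of the replicated task consists of some $\pi\in\Omega$ and a permutation of $[L]$. Whatever this permutation is, the training inputs are the pairs $(x,k)\in\pi T\times[L]$, with labels $y^\pi(x)$. The readout $e_\pi$ fits these labels. So the minimum-norm readout $w$ also fits them, and $\|w\|\le1$.

For $x\in\pi T$ and $\omega\in\Omega$, the inputs $(x,\omega)$ and $(x,*)$ have the same label. Subtracting their responses gives $\delta\,w_\omega\,\one[x\notin\omega T]=0$. Thus $w_\omega\ne0$ implies $\pi T\subseteq\omega T$, and these sets are equal because they have the same size. Every role occurs in $T$, so $\pi_c$ and $\omega_c$ have the same image for each $c$. Hence $\pi=\omega g$ for some $g\in\Gamma$, and $y^\omega(\pi z)=y(gz)$ for all $z\in Z$.

For $g\in\Gamma$ and $z\in U$, (b) gives
\[
y(gz)=\sum_{t\in T}M(gz,gt)\,y(gt)=\sum_{t\in T}M(z,t)\,y(gt).
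\]
By linearity, the function $h(z):=\sum_\omega w_\omega y^\omega(\pi z)$ satisfies $h_U=Mh_T$. The training constraints at $k=*$ say that $h_T=y_T$. Therefore $h_U=My_T=y_U$, and $h=y$.

The response to $(\pi z,*)$ equals $h(z)$. The response to $(\pi z,\omega)$ differs from $h(z)$ by at most $\delta|w_\omega|\le\delta$. This proves the claim.
\end{proof}

\end{document}
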